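# Robust Average-Reward Markov Decision Processes: The Exact Tolerance Threshold and Sample Complexity up to Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy learning in distributionally robust average-reward Markov decision processes with $S$ states, $A$ actions, and $(s,a)$-rectangular total-variation uncertainty sets of radius at most $\sigma$. The learner receives $N$ nominal samples per state-action pair. Let $H_0$ and $H_\sigma$ bound the nominal and robust optimal bias spans. For unichain models, Yang, Chen and Chi (2026) determined the sample complexity up to logarithmic factors when $\varepsilon\le0.01\sigma H_0$ or $\varepsilon\ge7\sigma H_0$. Between these ranges, their bounds differ by an unbounded factor.

We show that, up to universal constants, the minimax sample complexity of learning an $\varepsilon$-optimal deterministic policy with probability $1-\delta$ is

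$$
N\asymp\min\left\{\frac{H_0}{[\varepsilon-\sigma H_0]_+^2},\ \frac{\min\{H_0,H_\sigma\}+\sigma H_\sigma^2}{\varepsilon^2}\right\}\log\frac{SA}{\delta}.
$$

The transition therefore occurs exactly at $\varepsilon=\sigma H_0$. One algorithm attains this rate without knowing either span and without the unichain assumption. The lower bound extends to randomized policies outside a window of relative width $O(A^{-1/4})$ around the threshold, and inside that window when $H_\sigma$ is unrestricted. We also show that nonuniform sampling replaces the largest radius by the average radius in the quadratic term, and that this is optimal up to a logarithmic factor even among adaptive samplers.

## 1 Introduction

Reinforcement learning for continuing tasks is commonly modeled by an average-reward Markov decision process (AMDP). A policy trained in a simulator may be deployed under slightly different dynamics. Robust MDPs address this mismatch by scoring each policy under the least favorable kernel near the nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005).

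Yang, Chen and Chi (2026) gave the first minimax theory for robust AMDPs with total-variation (TV) uncertainty. Write $H=\min\{H_0,H_\sigma\}$. Under a unichain assumption, they showed that the number of samples needed per pair is $\widetilde\Theta(H/\varepsilon^2)$ when $\varepsilon\ge7\sigma H_0$, and $\widetilde\Theta((H+\sigma H_\sigma^2)/\varepsilon^2)$ when $\varepsilon\le0.01\sigma H_0$.

For tolerances in between, their upper and lower bounds differ by the factor $1+\sigma H_\sigma^2/H$, which can be arbitrarily large. If only the nominal span is bounded, their results do not decide whether any finite sample size suffices in this range. Their upper bounds also carry a factor of at least $\log(SAN/\delta)$ that is absent from their lower bound. This leads to the following question:

> *Where exactly does robustness become statistically costly, and how many samples are needed as the tolerance crosses that point?*

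### 1.1 Our contributions

Define

$$
\Psi:=\min\left\{\frac{H_0}{[\varepsilon-\sigma H_0]_+^2},\ \frac{H+\sigma H_\sigma^2}{\varepsilon^2}\right\},\tag{1}
$$

where a zero denominator gives $+\infty$. We prove that the minimax sample size per pair is of order $\Psi\log(SA/\delta)$, with no hidden logarithms.

**The exact threshold.** The term $\sigma H_\sigma^2/\varepsilon^2$ is necessary all the way up to $\varepsilon=\sigma H_0$. Above that point, $H_0/(\varepsilon-\sigma H_0)^2$ is the best rate that does not involve $H_\sigma$. In particular, a bound on the nominal span alone permits learning if and only if $\varepsilon>\sigma H_0$.

**Minimax lower bound.** Theorem 1 proves the lower bound on unichain instances, including the factor $\log(SA/\delta)$. It covers every value of $\varepsilon/(\sigma H_0)$ for deterministic output policies. For randomized output policies it leaves out a window around the threshold, and only when $H_\sigma$ is finite.

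**Span-agnostic upper bound.** Theorem 2 attains the rate with two planning calls on the same data. Neither span is an input, and the unichain assumption is not needed.

**Nonuniform sampling.** Theorem 3 treats the total number of samples when the radii have average at most $\bar\sigma$. The quadratic term becomes $\bar\sigma H_\sigma^2$, which can be a polynomial saving.

*Table 1. Samples per pair, up to constants. Yang et al.'s upper bounds carry at least the factor $\log(SAN/\delta)$, and their lower bounds carry no logarithm. Both of our bounds carry exactly $\log(SA/\delta)$.*

| Range of $\varepsilon/(\sigma H_0)$ | Yang et al., lower | Yang et al., upper | Theorems 1 and 2 |
|---|---|---|---|
| $(0,0.01]$ | $(H+\sigma H_\sigma^2)/\varepsilon^2$ | $(H+\sigma H_\sigma^2)/\varepsilon^2$ | $(H+\sigma H_\sigma^2)/\varepsilon^2$ |
| $(0.01,1]$ | $H/\varepsilon^2$ | $(H+\sigma H_\sigma^2)/\varepsilon^2$ | $(H+\sigma H_\sigma^2)/\varepsilon^2$ |
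| $(1,7)$ | $H/\varepsilon^2$ | $(H+\sigma H_\sigma^2)/\varepsilon^2$ | $\Psi$ |
| $[7,\infty)$ | $H/\varepsilon^2$ | $H/\varepsilon^2$ | $H/\varepsilon^2$ |

### 1.2 Related work

**Average-reward MDPs.** Zurek and Chen (2024) obtained the span-based rate for nominal AMDPs. Zurek and Chen (2025) removed knowledge of the span, using lower confidence bounds and the span truncation of Fruit et al. (2018). We use both devices.

Zurek and Chen (2026) settled the nominal problem up to constants when the span is known. They exploit monotonicity within the absorbing-state argument of Agarwal, Kakade and Yang (2020). Our concentration argument also rests on monotonicity in that construction, but it controls a whole ordered family of vectors, uniformly over the truncation levels that TV duality introduces. They remark that calibrating an unknown span would add a $\log\log N$ term. At $\sigma=0$, Theorem 2 avoids this term, given the target accuracy as an input.

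**Robust average-reward MDPs.** The closest work is Yang et al. (2026). We take from it the model, the perturbation bound (3), the use of a nominal anchor, and the idea of hiding a small transition probability behind mass that the adversary can remove. Lu, Chen and Si (2026) go beyond unichain models for several uncertainty sets. Their bounds are quadratic in the robust span and depend on the smallest positive transition probability.

**Discounted and risk-sensitive models.** Shi et al. (2023) give minimax rates for discounted TV-robust MDPs with a common radius. Applying a concave utility to value increments, as our planner does, is familiar from risk-sensitive learning (Shen et al., 2014).

### 1.3 Paper organization and notation

Section 2 sets up the problem. Sections 3 and 4 state the lower and upper bounds, and Section 5 discusses what remains open. All proofs are in the appendices.

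We write $Pv$ for the expectation of a vector $v$ under a distribution $P$, and $\|v\|_{\rm span}=\max v-\min v$. Inequalities, squares, minima $\wedge$, and addition of scalars act coordinatewise. Thus $Pv^2$ is a second moment. The increment of $v$ from state $s$ is the vector $D_sv:=v-v(s)$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Problem formulation

### 2.1 Robust average-reward MDPs

A model has finite state and action sets, a known reward $r(s,a)\in[0,1]$, known radii $\sigma_{s,a}\in[0,\sigma]$ with $\sigma\le1$, and an unknown nominal kernel $P^0$. Let $\mathcal P_{s,a}$ be the set of distributions within TV distance $\sigma_{s,a}$ of $P^0_{s,a}$, and let $\mathcal P=\prod_{s,a}\mathcal P_{s,a}$. For stationary policies $\pi$, define

$$
\rho^{\pi,\sigma}(s)=\inf_{P\in\mathcal P}\lim_{T\to\infty}\frac1T\,\mathbb E_P^\pi\Big[\sum_{t<T}r(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad \rho^{\star,\sigma}(s)=\sup_\pi\rho^{\pi,\sigma}(s).
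$$

A policy is $\varepsilon$-optimal if $\rho^{\pi,\sigma}\ge\rho^{\star,\sigma}-\varepsilon$ at every state.

**Sampling model.** The learner receives $N_{s,a}$ independent samples from each $P^0_{s,a}$ and returns a stationary policy. It may use internal randomness. In Theorems 1 and 2, $N_{s,a}=N$ for all pairs.

### 2.2 Key parameters

Put $L_{s,a}(v)=\min_{Q\in\mathcal P_{s,a}}Qv$, and define

$$
(\mathcal T_0v)(s)=\max_a\{r(s,a)+P^0_{s,a}v\},\qquad(\mathcal T_\sigma v)(s)=\max_a\{r(s,a)+L_{s,a}(v)\}.
$$

The nominal and robust Bellman equations, with scalar gains $\rho_0$ and $\rho_\sigma$, are

$$
\rho_0+h_0=\mathcal T_0h_0,\qquad\rho_\sigma+h_\sigma=\mathcal T_\sigma h_\sigma.\tag{2}
$$

For $H_0,H_\sigma\in[1,\infty]$, let $\mathfrak M(H_0,H_\sigma,\sigma)$ be the class of models in which these equations have solutions with $\|h_0\|_{\rm span}\le H_0$ and $\|h_\sigma\|_{\rm span}\le H_\sigma$. An infinite parameter imposes no condition, not even solvability. When $\sigma=0$, we take both parameters finite.

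A model is *unichain* if every stationary policy and every $P\in\mathcal P$ induce a single recurrent class. The class of Yang et al. consists of the unichain members of $\mathfrak M(H_0,H_\sigma,\sigma)$.

Call $(g,h)$ a *subsolution* if $g+h\le\mathcal T_\sigma h$. Following Yang et al., call $(\bar\rho,\bar h)$ a *nominal anchor* if $\bar\rho+\bar h\ge\mathcal T_0\bar h$. The pair $(1,0)$ is always an anchor. The next lemma is standard and holds in every model.

**Lemma 1 (Verification).** *Let $g$ be a scalar and $h$ a vector.*

*(i) If a deterministic policy satisfies $r(s,\pi(s))+L_{s,\pi(s)}(D_sh)\ge g$ for all $s$, then $\rho^{\pi,\sigma}\ge g$.*

*(ii) If $\mathcal T_\sigma h\le g+h$, then $\rho^{\star,\sigma}\le g$.*

In particular, $\rho_0$ and $\rho_\sigma$ are the nominal and robust optimal gains whenever they exist.

### 2.3 The tolerance threshold

Every vector $v$ satisfies $\mathcal T_0v-\sigma\|v\|_{\rm span}\le\mathcal T_\sigma v\le\mathcal T_0v$. If $H_0<\infty$, it follows that $(\rho_0-\sigma H_0,h_0)$ is a subsolution and that

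$$
\rho_0-\sigma H_0\le\rho^{\star,\sigma}\le\rho_0.\tag{3}
$$

The two terms of $\Psi$ correspond to two subsolutions. The pair $(\rho_\sigma,h_\sigma)$ has optimal gain but may have a large span. The pair $(\rho_0-\sigma H_0,h_0)$ has span at most $H_0$ but leaves only $\varepsilon-\sigma H_0$ for statistical error. We show next that, in the worst case, the better of these two options cannot be improved.

## 3 Minimax sample complexity lower bound

**Theorem 1.** *Let $S\ge5$, $A\ge2$, $\varepsilon\in(0,0.01]$, $\delta\in(0,1/4]$, $\sigma\in(0,1]$, and $H_0,H_\sigma\in[1,\infty]$. Consider any learner, and suppose that at least one of the following holds:*

*(a) the learner returns a deterministic policy;*

*(b) $|\varepsilon-\sigma H_0|\ge A^{-1/4}(\varepsilon+\sigma H_0)$;*

*(c) $H_\sigma=\infty$.*

*If $N\le c\,\Psi\log(SA/\delta)$, then there is a unichain model in $\mathfrak M(H_0,H_\sigma,\sigma)$ on which the returned policy fails to be $\varepsilon$-optimal with probability greater than $\delta$. Without (a)–(c), the same conclusion holds with $H/\varepsilon^2$ in place of $\Psi$.*

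Condition (b) holds whenever $\varepsilon\le\sigma H_0/12$, so Theorem 1 contains the lower bound of Yang et al. The proof is in Appendix B.

The construction hides two advantages in one action. The first is a slightly better chance of reaching a nearly absorbing state whose radius is very small. Missing it costs almost exactly $\sigma H_0$, and detecting it takes about $\sigma H_\sigma^2/\varepsilon^2$ samples. The second is a reward advantage of order $\varepsilon-\sigma H_0$, whose detection takes about $H_0/(\varepsilon-\sigma H_0)^2$ samples. A learner that detects neither pays both costs, and their sum exceeds $\varepsilon$.

## 4 A pessimistic plug-in approach for robust AMDPs

### 4.1 Motivation

Estimating $Pf$ from $N$ samples incurs an error of roughly $\lambda Pf^2+1/(\lambda N)$, for any small $\lambda>0$. Replacing an increment $f$ by $f-\lambda f^2$ pays for the first term in advance. An empirical Bellman inequality for the modified increments then certifies the true robust gain.

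This correction costs little. Adding a small convex quadratic to a subsolution creates a second-moment surplus at every state, which offsets the correction. We can therefore compete with any subsolution and keep its gain up to an additive statistical error. This is what yields the coefficient one in front of $\sigma H_0$.

### 4.2 Planning at a fixed resolution

Let $\widehat L_{s,a}$ be defined like $L_{s,a}$, with the TV ball centered at the empirical row. Set $\iota=\log(4SA/\delta)$, and let $C_0$ be the universal constant of Lemma 4 in Appendix C. For a resolution $\eta>0$, define

$$
\lambda_{s,a}=\frac{C_0\iota}{\eta N_{s,a}},\qquad R=\min_{s,a}\min\left\{\frac1{2\lambda_{s,a}},\sqrt{\frac{\eta}{\lambda_{s,a}\sigma_{s,a}}}\right\},\qquad\gamma=\frac{2R}{2R+\eta}.\tag{4}
$$

Put $\psi_{s,a}(x)=x-\lambda_{s,a}x^2$ and $\Pi v=v\wedge(\min v+R)$. On $\mathcal V=\{v:\|v\|_{\rm span}\le R\}$, define

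$$
\widehat G_{s,a}(v)=r(s,a)+\widehat L_{s,a}\big(\psi_{s,a}(D_sv)\big),\qquad(\widehat Gv)(s)=\max_a\widehat G_{s,a}(v).
$$

> **Algorithm 1: Planning at resolution $\eta$.**
>
> 1. Compute the fixed point $\widehat v\in\mathcal V$ of $\mathcal Fv=\gamma\,\Pi(v+\frac12\widehat Gv)$.
> 2. Choose $\widehat\pi(s)\in\arg\max_a\widehat G_{s,a}(\widehat v)$ for each $s$.
> 3. Return $\widehat\pi$ and the certificate $\widehat g=\min_s(\widehat G\widehat v)(s)-2\eta$.

The map $\mathcal F$ is a $\gamma$-contraction, so value iteration converges to $\widehat v$. We analyze the exact fixed point.

**Proposition 1.** *Let $C_1=60C_0$. The output of Algorithm 1 satisfies the following.*

*(a) With probability at least $1-SAe^{-\iota}$, we have $\rho^{\widehat\pi,\sigma}\ge\widehat g$.*

*(b) Fix a subsolution $(g,h)$ and an anchor $(\bar\rho,\bar h)$ such that $g\le\bar\rho\le1$, $\|h\|_{\rm span}\le K$, and $\|\bar h\|_{\rm span}\le\bar K\le K$. Put $B=\bar K+K(\bar\rho-g+\sigma\bar K)$. If*

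$$
N_{s,a}\ge C_1\iota\,\frac{B+\eta K+\sigma_{s,a}K^2}{\eta^2}\quad\text{for all }(s,a),\tag{5}
$$

*then $\widehat g\ge g-6\eta$ with probability at least $1-Se^{-\iota}$.*

**Analysis overview.** The vector $\widehat v$ depends on the data. However, $D_s\widehat v$ belongs to a totally ordered family that is independent of the samples from $s$. Uniform concentration over such a family costs only a constant factor, which gives part (a). Part (b) follows from the quadratic correction described in Section 4.1.

### 4.3 The span-agnostic procedure

Near the threshold, the appropriate resolution is proportional to the unknown quantity $\varepsilon-\sigma H_0$. It suffices to use the resolution for the largest nominal span that the available sample size can handle. Equation (6) computes this resolution directly.

> **Algorithm 2: Span-agnostic learning.**
>
> 1. Set $\eta_1=\varepsilon/6$, and let $\eta_2$ be the positive root of
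> $$6\eta+\frac{\sigma N\eta^2}{4C_1\iota}=\varepsilon.\tag{6}$$
> 2. Run Algorithm 1 at both resolutions on the same samples.
> 3. Return the policy with the larger certificate.

**Theorem 2.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and $\sigma\in[0,1]$. For every model in $\mathfrak M(H_0,H_\sigma,\sigma)$, if*

$$
N\ge C\,\Psi\log(SA/\delta),
$$

*then Algorithm 2 returns a deterministic $\varepsilon$-optimal policy with probability at least $1-\delta$.*

The proof is in Appendix C.

**Comparison with Yang et al.** We always have $\Psi\le(H+\sigma H_\sigma^2)/\varepsilon^2$, and $\Psi\le4H/\varepsilon^2$ once $\varepsilon\ge2\sigma H_0$. Theorem 2 therefore recovers both of their rates, on a larger class and with a smaller logarithm. For $\sigma H_0<\varepsilon<7\sigma H_0$, their bound diverges as $H_\sigma\to\infty$, while ours stays finite.

### 4.4 Nonuniform sampling

Condition (5) charges each pair only for its own radius in the quadratic term. To state the consequence, define

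$$
J=\min\{H_\sigma,\ H_0(1+\sigma H_\sigma)\},\qquad\Phi=SA\,\frac{J+\bar\sigma H_\sigma^2}{\varepsilon^2}.
$$

**Theorem 3.** *Let $S\ge3$, $A\ge2$, $H_0,H_\sigma\in[1,\infty)$, $\sigma\in(0,1/2]$, $2\sigma/(SA)\le\bar\sigma\le\sigma$, and $0<\varepsilon\le\min\{1,\sigma H_0\}/640$. Consider the models in $\mathfrak M(H_0,H_\sigma,\sigma)$ with $\sum_{s,a}\sigma_{s,a}\le SA\bar\sigma$.*

*(a) For $\delta\le1/2$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ from at most $C\Phi\log(SA/\delta)$ samples in total. The allocation is fixed in advance from the radii and the span bounds.*

*(b) Every learner that makes at most $c\Phi$ queries fails with probability greater than $1/4$ on some unichain model in this class. This holds even if it queries adaptively and returns a randomized policy.*

For example, suppose that $\sigma$ and $H_0$ are constants and only a bounded number of pairs are uncertain. Up to logarithms, the total cost falls from $SAH_\sigma^2/\varepsilon^2$ to $(SAH_\sigma+H_\sigma^2)/\varepsilon^2$. The proof is in Appendix D.

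## 5 Discussion

We have determined, up to universal constants, the sample complexity of learning deterministic policies in TV-robust AMDPs under uniform sampling. The threshold is exactly $\varepsilon=\sigma H_0$. As the tolerance decreases to it, the complexity grows like the inverse square of the distance until it reaches the low-tolerance rate.

Two questions remain open here. For randomized output policies with finite $H_\sigma$, we do not determine the rate inside the window excluded by condition (b) of Theorem 1. Mixing over actions may help there. For adaptive sampling, Theorem 3 leaves a logarithmic gap and does not cover tolerances near the threshold.

## References

- Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32.
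- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334.
- Fruit, R., Pirotta, M., Lazaric, A., and Ortner, R. (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*.
- Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research*, 30.
- Lu, C., Chen, Z., and Si, N. (2026). Distributionally robust average-reward reinforcement learning: Finite-sample guarantees under weak communication. arXiv:2609.32727.
- Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53.
- Shen, Y., Tobia, M. J., Sommer, T., and Obermayer, K. (2014). Risk-sensitive reinforcement learning. *Neural Computation*, 26.
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., and Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*.
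- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Yang, Y., Chen, Y., and Chi, Y. (2026). Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545.
- Zurek, M. and Chen, Y. (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477.
- Zurek, M. and Chen, Y. (2025). Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238.
- Zurek, M. and Chen, Y. (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## Appendix A. Proof of Lemma 1

Write $r^\pi$ and $P_\pi$ for the reward vector and transition matrix induced by $\pi$. In (i), every $P\in\mathcal P$ satisfies $r^\pi\ge g+h-P_\pi h$. Apply $P_\pi^t$ and average over $t<T$. The terms in $h$ telescope and vanish as $T\to\infty$.

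In (ii), choose $P\in\mathcal P$ whose rows attain $L_{s,a}(h)$. Then $r^\pi\le g+h-P_\pi h$ for every stationary $\pi$, and the same averaging applies. ∎

## Appendix B. Proofs for the lower bound

### B.1 Instance template

Let $m=\lfloor(S-1)/2\rfloor\ge\max\{2,S/3\}$. The states are $z$ and $x_j,y_j$ for $1\le j\le m$. An instance is indexed by hidden actions $\phi_1,\dots,\phi_m$, which we call labels. The parameters satisfy

$$
K>0,\quad0\le\kappa\le p\le\tfrac18,\quad0<\zeta\le d\le\tau\le\min\{\sigma,\tfrac18\},\quad pK\le\tfrac18,\quad\tau K\le\tfrac18,\quad0<\theta\le1.
$$

Set $q=\theta d$ and $\rho_0=(p+\kappa+\tau+\zeta+d)K\le5/8$. The model is given below. All remaining probability is a self-loop.

| State and action | Nominal transitions | Radius | Reward |
|---|---|---|---|
| $x_j$, action $\phi_j$ | $p+\kappa$ to $y_j$; $\ \tau+\zeta+d$ to $z$ | $\tau$ | $0$ |
| $x_j$, other actions | $p$ to $y_j$; $\ \tau+\zeta$ to $z$ | $\tau$ | $0$ |
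| $y_j$, any action | $p+2\tau$ to $x_j$ | $\tau$ | $\rho_0+(p+2\tau)K$ |
| $z$, any action | none | $q$ | $\rho_0$ |

If $S$ is even, add one more state with the same specification as $y_1$. No other state enters it nominally, and we treat it as a $y$-state. The rewards lie in $[0,1]$, and neither rewards nor radii depend on the labels.

For $w\in[0,1]$, define

$$
Y_w=\frac{p+w\kappa}{p+3\tau},\qquad Z_w=\frac{\zeta+wd}{q},\qquad W_w=1+Y_w+Z_w,
$$

$$
\operatorname{Gap}(w)=K(\tau-q)\Big(\frac{Z_1}{W_1}-\frac{Z_w}{W_w}\Big)+\frac{K(1-w)(\kappa+d)}{W_w}.\tag{7}
$$

Note that $Y_w\le1+w$.

**Lemma 2.** *Every instance is unichain. It has a nominal Bellman solution of span $K$ and a robust Bellman solution of span at most $K+3K(\tau-q)/d$. For every stationary $\pi$ and every $j$,*

$$
\rho^{\star,\sigma}-\rho^{\pi,\sigma}\ge\operatorname{Gap}\big(\pi(\phi_j\mid x_j)\big).
$$

*Proof.* Under any admissible kernel, $y_j$ moves to $x_j$ with probability at least $\tau$, and $x_j$ moves to $z$ with probability at least $\zeta$. Every recurrent class therefore contains $z$, so the model is unichain.

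Let $h_0$ equal $0$ on the $x$-states and $K$ elsewhere. Then $r(s,a)+P^0_{s,a}D_sh_0=\rho_0$, except at pairs $(x_j,a)$ with $a\ne\phi_j$, where it equals $\rho_0-(\kappa+d)K$. So $(\rho_0,h_0)$ solves the nominal equation.

Define $Q^j\in\mathcal P$ by making three changes to $P^0$:

- at $x_j$, move mass $\tau$ from $z$ to $x_j$;
- at $y_j$, move mass $\tau$ from $y_j$ to $x_j$;
- at $z$, move mass $q$ from $z$ to $x_j$.

With $w=\pi(\phi_j\mid x_j)$, the stationary distribution under $(\pi,Q^j)$ is $(1,Y_w,Z_w)/W_w$ on $(x_j,y_j,z)$. The three changes lower the expectation of $h_0$ by $\tau K$, $\tau K$ and $qK$. Increments have stationary mean zero, so the gain is

$$
g(w)=\rho_0-\tau K+K(\tau-q)\frac{Z_w}{W_w}-\frac{K(1-w)(\kappa+d)}{W_w}.\tag{8}
$$

Put $\xi=\rho_0-g(1)=qK+K(\tau-q)(1+Y_1)/W_1$, which lies in $[qK,\tau K]$. Define

$$
h(x_j)=0,\qquad h(y_j)=\frac{(p+2\tau)K+\xi}{p+3\tau}\in[0,K],\qquad h(z)=\frac\xi q\ge K.
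$$

Each change in $Q^j$ moves the full radius from a maximizer of $h$ on the row's support to a global minimizer. The changed rows therefore attain $L_{s,a}(h)$.

Substitution gives $\mathcal T_\sigma h-h=g(1)$ at $y_j$ and at $z$. At $x_j$, action $\phi_j$ attains the maximum. The stationary mean of $\mathcal T_\sigma h-h$ for $w=1$ is $g(1)$, so its value at $x_j$ is also $g(1)$. Hence $(g(1),h)$ solves the robust equation. Its span is $\xi/q\le K+3K(\tau-q)/d$, because $1+Y_1\le3$ and $qW_1\ge d$.

Finally, $\rho^{\star,\sigma}-\rho^{\pi,\sigma}\ge g(1)-g(w)=\operatorname{Gap}(w)$. ∎

### B.2 A generic testing reduction

**Lemma 3.** *Let $m,A\ge2$ and $\delta\le1/4$. Suppose that distributions $P_0,P_1$ have $\chi^2$-divergence at most $\omega$ in both directions. Draw $m$ independent uniform labels. For each $(j,a)$, observe $N$ independent samples from $P_1$ if $a=\phi_j$, and from $P_0$ otherwise. Suppose that $N\omega\le10^{-3}\log(mA/\delta)$. Then any procedure that outputs a list of at most $\sqrt A$ actions for each $j$ misses some label with probability at least $2.5\delta$.*

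*Proof.* The posterior of the labels factorizes over $j$. The success probability is therefore at most $p_\star^m$, where $p_\star$ is the best success probability for one index.

Let $E$ be the success event of the best rule for one index. Let $\mathbb Q$ be the law under which the label is uniform and all samples come from $P_0$. Then $\mathbb Q(E)\le\lfloor\sqrt A\rfloor/A\le\min\{1/2,A^{-1/2}\}$. The $\chi^2$-divergence between $\mathbb Q$ and the true joint law is at most $e^{N\omega}-1$ in both directions. Cauchy–Schwarz gives

$$
p_\star\le\mathbb Q(E)+\sqrt{\mathbb Q(E)(e^{N\omega}-1)},\qquad1-p_\star\ge\mathbb Q(E^c)^2e^{-N\omega}\ge\tfrac14e^{-N\omega}.
$$

Put $M=\max\{A,m/\delta\}$, so that $e^{N\omega}\le M^{0.002}$. If $M\le256$ or $M=A>256$, the first inequality gives $p_\star\le0.6$. Then $1-p_\star^m\ge0.64\ge2.5\delta$. Otherwise $M=m/\delta>256$, and the second inequality gives $m(1-p_\star)\ge\delta M^{0.998}/4\ge4\delta$. Then $1-p_\star^m\ge1-e^{-4\delta}\ge2.5\delta$. ∎

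In the template, the two kinds of rows at $x_j$ both have self-loop probability at least $3/8$. Their $\chi^2$-divergence in either direction is at most

$$
\frac{\kappa^2}p+\frac{d^2}\tau+\frac83(\kappa+d)^2\le2\Big(\frac{\kappa^2}p+\frac{d^2}\tau\Big)=:\omega.\tag{9}
$$

Here we used Cauchy–Schwarz and $p+\tau\le1/4$, and we read $\kappa^2/p$ as $0$ when $p=0$.

Suppose that $\operatorname{Gap}(w)>\varepsilon$ on an interval $[0,w_0]$ when (7) is evaluated at $\zeta=0$. By continuity, the same holds for a sufficiently small $\zeta>0$, which we fix. By Lemma 2, an $\varepsilon$-optimal policy $\pi$ must then include every $\phi_j$ in the list $\{a:\pi(a\mid x_j)>w_0\}$. These lists have size at most $\sqrt A$ if $\pi$ is deterministic or if $w_0\ge\min\{1/2,A^{-1/2}\}$. In either case, Lemma 3 yields an instance with failure probability greater than $\delta$ whenever

$$
N\le c\,\omega^{-1}\log(SA/\delta).\tag{10}
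$$

In the calculations below, we evaluate (7) at $\zeta=0$, where $Z_w=w/\theta$.

### B.3 Proof of Theorem 1

In Steps 1–4, both span parameters are finite. Write $\Delta=\varepsilon-\sigma H_0$.

**Step 1: The $H/\varepsilon^2$ component.** Choose

$$
K=H,\quad p=\frac1{8H},\quad\kappa=\frac{8\varepsilon}H,\quad d=\tau=\min\Big\{\sigma,\frac{\varepsilon^2}H\Big\},\quad\theta=1.
$$

Since $q=\tau$, both spans are at most $H$. For $w\le1/2$ we have $W_w\le3$, so $\operatorname{Gap}(w)\ge8\varepsilon/6>\varepsilon$. Also $\omega\le C\varepsilon^2/H$. By (10), this proves the last sentence of the theorem.

**Step 2: Common parameters for the remaining cases.** If $\sigma H_\sigma^2\le16H$, then $\Psi\le17H/\varepsilon^2$ and Step 1 suffices. Assume from now on that $\sigma H_\sigma^2>16H$.

If $\varepsilon>\frac32\sigma H_0$, then $\sigma H_0<1$, and this assumption forces $H=H_0$. Hence $\Psi\le9H/\varepsilon^2$, and Step 1 again suffices. We may thus also assume $\varepsilon\le\frac32\sigma H_0$. Set

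$$
\tau=\min\{\sigma,\tfrac18\},\qquad K=\frac{\min\{\sigma H_0,12\varepsilon\}}\tau,\qquad d=\frac{4\tau K}{H_\sigma}.
$$

Then $\tau K\le1/8$. We also have $K\le H_0$: this is immediate if $\tau=\sigma$, and otherwise $K\le96\varepsilon<1$.

Next, $4K\le H_\sigma$. Otherwise $H_\sigma\le4H$ and $\sigma H_\sigma\le32\tau K\le4$, contradicting $\sigma H_\sigma^2>16H$. So $d\le\tau$, and Lemma 2 bounds the robust span by $K+3H_\sigma/4\le H_\sigma$. Finally,

$$
\frac{d^2}\tau\le\frac{C\varepsilon^2}{\sigma H_\sigma^2}\le\frac C\Psi.\tag{11}
$$

**Step 3: The case $\varepsilon\le\sigma H_0$.** Take $p=\kappa=0$. For $w\le\theta^2$, formula (7) simplifies to

$$
\operatorname{Gap}(w)=K(\tau+d)\frac{\theta(1-w)}{(1+\theta)(\theta+w)}\ge K(\tau+d)\frac{1-\theta}{1+\theta}.
$$

Let

$$
\theta_0=\frac{\tau K-\varepsilon}{\tau K+\varepsilon}=\min\Big\{\frac{\sigma H_0-\varepsilon}{\sigma H_0+\varepsilon},\frac{11}{13}\Big\}.
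$$

At $\theta=\theta_0$, the lower bound on the gap equals $\varepsilon(1+d/\tau)$. We can therefore fix $\theta$ slightly above $\theta_0$ so that it still exceeds $\varepsilon$.

Take $w_0=\theta^2$. Under (b), $\theta_0\ge A^{-1/4}$, because $11/13>2^{-1/4}$. The lists thus have size at most $\sqrt A$ under either (a) or (b), and (9)–(11) give the claim.

**Step 4: The case $\sigma H_0<\varepsilon\le\frac32\sigma H_0$.** Here $\tau=\sigma$ and $K=H_0$. Take

$$
p=\frac1{8H_0},\qquad\kappa=\frac{10\Delta}{H_0}\le p,\qquad\theta=\frac\Delta{\varepsilon+\sigma H_0}\le\frac15.
$$

For $w\le w_0:=\theta^2$, we have

$$
\frac{Z_1}{W_1}\ge1-3\theta,\qquad\frac{Z_w}{W_w}\le\theta,\qquad\tau-q\ge(1-\theta)\tau,\qquad\frac{1-w}{W_w}\ge\frac{0.96}{2.24}>0.4.
$$

Since $\theta\sigma H_0\le\Delta/2$, it follows that

$$
\operatorname{Gap}(w)\ge(1-5\theta)\sigma H_0+4\Delta\ge\sigma H_0+1.5\Delta>\varepsilon.
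$$

Condition (b) gives $w_0\ge A^{-1/2}$. Moreover, $\kappa^2/p=800\Delta^2/H_0\le800/\Psi$. Together with (9)–(11), this proves the claim under (a) or (b).

**Step 5: Infinite span parameters.** Under (a) or (b), replace each infinite parameter by a large finite value and pass to the limit, halving $c$. This covers $H_0=\infty$ for all learners, since (b) holds for large $H_0$.

It remains to treat (c) with $H_0<\infty$, where $\Psi=H_0/[\Delta]_+^2$. Step 1 covers $\varepsilon>\frac32\sigma H_0$.

For $\sigma H_0<\varepsilon\le\frac32\sigma H_0$, keep $K,\tau,p,\kappa$ from Step 4, set $d=0$, and modify state $z$. It now has radius zero and its own label $\phi_0$. Action $\phi_0$ stays at $z$, and every other action moves to $x_1$ with probability $1/(10NA)$. As in Lemma 2, the model is unichain and $(\rho_0,h_0)$ solves the nominal equation. Playing $\phi_0$ makes $z$ absorbing, so $\rho^{\star,\sigma}=\rho_0$ by (3).

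Consider a policy with $\pi(\phi_0\mid z)\le1/2$ and $w=\pi(\phi_j\mid x_j)\le1/2$ for some $j\ge1$. Let the adversary move mass $\tau$ to $x_j$ at every state other than $z$. It takes this mass from $z$ at the $x$-states, and from the self-loop at the $y$-states. At $\zeta=0$, the only recurrent class is $\{x_j,y_j\}$. The calculation behind (8) gives the gain

$$
\rho_0-\sigma H_0-\frac{K(1-w)\kappa}{1+Y_w}\le\rho_0-\sigma H_0-2\Delta<\rho_0-\varepsilon.
$$

Stationary distributions vary continuously over unichain matrices, and the set of such policies is compact. Hence, for some $\zeta>0$, none of them is $\varepsilon$-optimal.

Draw all labels independently and uniformly. The event that every sample from $z$ equals $z$ has probability at least $0.9$, and this probability does not depend on the labels. Conditional on it, $\phi_0$ is uniform and independent of the other labels and the output. By Lemma 3, the failure probability is at least $0.9\cdot\frac12\cdot2.5\delta>\delta$ whenever $N\le cH_0\Delta^{-2}\log(SA/\delta)$.

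Finally, if $\varepsilon\le\sigma H_0$, apply this result with a radius $\sigma'<\sigma$ and let $\sigma'H_0\uparrow\varepsilon$. No finite $N$ suffices. ∎

## Appendix C. Proofs for the upper bound

### C.1 Concentration over ordered families

Let $\widehat P$ be the empirical distribution of $N$ independent samples from a distribution $P$ on a finite set. Let $\mathcal H$ be a class of functions with $0\le f\le F\le1$ for a fixed function $F$, and put $\Xi=\sup_{f\in\mathcal H}|(\widehat P-P)f|$. We use two published results.

1. If the subgraphs of $\mathcal H$ have VC dimension at most $5$, then $\mathbb E\Xi\le C\sqrt{PF^2/N}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).
2. For $x>0$, with probability at least $1-e^{-x}$, we have $\Xi\le2\mathbb E\Xi+\sqrt{2xPF^2/N}+4x/(3N)$ (Bousquet, 2002).

All classes here are subsets of a finite-dimensional space, so the suprema can be taken over countable subsets.

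A *chain* is a family of vectors in which any two members are comparable coordinatewise.

**Lemma 4.** *There is a universal constant $C_0$ with the following property. Let $\lambda>0$ and $\iota\ge1$, and fix a chain $\mathcal C$ of vectors with $\|f\|_\infty\le1/\lambda$. With probability at least $1-e^{-\iota}$,*

$$
|(\widehat P-P)(f\wedge\alpha)|\le\frac\lambda4Pf^2+\frac{C_0\iota}{\lambda N}\qquad\text{for all }f\in\mathcal C,\ \alpha\in\mathbb R.
$$

*Proof.* By scaling, assume $\lambda=1$. First suppose that the chain is nonnegative and $\alpha\ge0$.

The subgraph of $f\wedge\alpha$ is $\{(s,t):t<f(s)\}\cap\{(s,t):t<\alpha\}$. Each of these two families is nested, so each picks out at most seven subsets of a six-point set. Since $49<2^6$, the subgraphs have VC dimension at most five.

For $k\ge0$ and a constant $M$ to be chosen, put $b_k=M4^k\iota/N$ and $\mathcal C_k=\{f\in\mathcal C:Pf^2\le b_k\}$. If $\mathcal C_k$ is nonempty, its pointwise supremum $F_k$ is a limit of its members, because it is a chain on a finite set. Hence $PF_k^2\le b_k$.

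Apply the two results above with $x=(k+3)\iota\le3\cdot4^k\iota$. With probability at least $1-e^{-(k+3)\iota}$,

$$
\sup_{f\in\mathcal C_k,\ \alpha\ge0}|(\widehat P-P)(f\wedge\alpha)|\le C(\sqrt M+1)\frac{4^k\iota}N\le\frac{b_k}{32},
$$

provided $M$ is a large enough universal constant. For a given $f$, the smallest $k$ with $f\in\mathcal C_k$ satisfies $b_k\le4Pf^2+b_0$. On the intersection of these events, the deviation is therefore at most $Pf^2/8+b_0/32$.

For a general chain, the positive parts $f^+$ and the negative parts $f^-$ each form a nonnegative chain. Moreover,

$$
f\wedge\alpha=\begin{cases}(f^+\wedge\alpha)-f^-,&\alpha\ge0,\\ \alpha+(f^-\wedge|\alpha|)-f^-,&\alpha<0.\end{cases}
$$

Since $f^-=f^-\wedge1$, adding two of the preceding bounds proves the inequality with $C_0=M/16$. The total failure probability is at most $2\sum_{k\ge0}e^{-(k+3)\iota}\le e^{-\iota}$. ∎

**Lemma 5.** *Fix $(s,a)$ and a chain of vectors with $\|f\|_\infty\le R$ that is independent of the samples from $(s,a)$. With probability at least $1-e^{-\iota}$, every $f$ in the chain satisfies*

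$$
\min_{Q\in\mathcal P_{s,a}}\{Qf-2\lambda_{s,a}Qf^2\}-2\eta\ \le\ \widehat L_{s,a}(\psi_{s,a}(f))\ \le\ L_{s,a}(f)+2\eta.\tag{12}
$$

*Proof.* Drop the subscripts on $\lambda,\psi,L,\widehat L$, and write $P=P^0_{s,a}$. We use the standard dual formula

$$
L(v)=\max_{\alpha\ge\min v}\{P(v\wedge\alpha)-\sigma_{s,a}(\alpha-\min v)\}.
$$

The inequality "$\ge$" follows from $Qv\ge Q(v\wedge\alpha)$ and the TV constraint. Equality is attained by moving the highest-valued mass $\sigma_{s,a}$ to a minimizer of $v$ and taking $\alpha$ to be the cutoff value. The same formula holds for $\widehat L$, so

$$
|\widehat L(v)-L(v)|\le\sup_\alpha|(\widehat P-P)(v\wedge\alpha)|.
$$

Since $\lambda R\le1/2$, the function $\psi$ is nondecreasing on $[-R,R]$, and $|\psi(x)|\le2|x|\le1/\lambda$ there. Lemma 4 thus applies to the chain of vectors $\psi(f)$ and gives

$$
|\widehat L(\psi(f))-L(\psi(f))|\le\lambda Pf^2+\eta.
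$$

For every $Q\in\mathcal P_{s,a}$, the choice of $R$ in (4) gives

$$
\lambda Pf^2\le\lambda Qf^2+\lambda\sigma_{s,a}R^2\le\lambda Qf^2+\eta.
$$

Hence $\widehat L(\psi(f))\le Q\psi(f)+\lambda Qf^2+2\eta=Qf+2\eta$ for all such $Q$, which is the upper bound. The lower bound follows by choosing $Q$ to attain $L(\psi(f))$. ∎

### C.2 A quadratic correction of subsolutions

**Lemma 6.** *Let $(g,h)$, $(\bar\rho,\bar h)$, $K$, $\bar K$ and $B$ be as in Proposition 1(b). Let $\lambda>0$ satisfy $\lambda K\le1/40$. There is a vector $\widetilde h$ of span at most $3K$ such that every state $s$ has an action $a$ with*

$$
r(s,a)+QD_s\widetilde h-2\lambda Q(D_s\widetilde h)^2\ge g-60\lambda B\qquad\text{for all }Q\in\mathcal P_{s,a}.
$$

*Proof.* Define

$$
u_1=\max\bar h-\bar h\in[0,\bar K],\qquad u_2=h-\min h+u_1\in[0,2K],\qquad\widetilde h=h+10\lambda(u_1^2+u_2^2).
$$

The span of $\widetilde h$ is at most $K+50\lambda K^2\le3K$.

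Fix $s$, an action $a$ attaining $(\mathcal T_\sigma h)(s)$, and $Q\in\mathcal P_{s,a}$. Write $D=D_s$ and $r=r(s,a)$. The subsolution and anchor inequalities give

$$
QDh\ge g-r,\qquad QDu_1\ge r-\bar\rho-\sigma\bar K\ge-1-\sigma\bar K,\qquad QDu_2\ge-(\bar\rho-g+\sigma\bar K).
$$

Using $D(u_i^2)=2u_i(s)Du_i+(Du_i)^2$, we obtain

$$
\begin{aligned}
r+QD\widetilde h&\ge g-20\lambda\bar K(1+\sigma\bar K)-40\lambda K(\bar\rho-g+\sigma\bar K)+10\lambda Q\big[(Du_1)^2+(Du_2)^2\big]\\
&\ge g-60\lambda B+10\lambda Q\big[(Du_1)^2+(Du_2)^2\big].
\end{aligned}
$$

On the other hand, $Dh=Du_2-Du_1$, so

$$
D\widetilde h=\big[1+10\lambda(u_2+u_2(s))\big]Du_2-\big[1-10\lambda(u_1+u_1(s))\big]Du_1.
$$

The first bracket lies in $[1,2]$ and the second in $[1/2,1]$. Therefore $(D\widetilde h)^2\le5[(Du_1)^2+(Du_2)^2]$, which completes the proof. ∎

### C.3 Proof of Proposition 1

**Step 1: Monotonicity and contraction.** Let $v\le v'$ in $\mathcal V$, fix $s$, and put $b=v'(s)-v(s)\ge0$. Then $D_sv'\ge D_sv-b$. Each $\psi_{s,a}$ is nondecreasing and $2$-Lipschitz on $[-R,R]$. Each $\widehat L_{s,a}$ is monotone and commutes with adding scalars. Hence $(\widehat Gv')(s)\ge(\widehat Gv)(s)-2b$, so $v\mapsto v+\frac12\widehat Gv$ is monotone.

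The truncation $\Pi$ is also monotone and commutes with adding scalars. It satisfies $\Pi v\le v$, maps into $\mathcal V$, and is the identity on $\mathcal V$. Thus $\mathcal F$ is a monotone self-map of the closed set $\mathcal V$, and $\mathcal F(v+b)=\mathcal Fv+\gamma b$ for scalars $b$. It is therefore a $\gamma$-contraction in the supremum norm.

**Step 2: An independent chain containing $D_s\widehat v$.** Fix $s$. For $t\in\mathbb R$, define $\mathcal F^t$ like $\mathcal F$, except that coordinate $s$ of $v+\frac12\widehat Gv$ is replaced by $t$ before $\Pi$ is applied. This operator uses no samples from $s$. It is monotone in both $v$ and $t$, and

$$
\mathcal F^{t+b}(v+b)=\mathcal F^tv+\gamma b.
$$

It is thus a $\gamma$-contraction on $\mathcal V$. Let $v^t$ be its fixed point.

For $b\ge0$, we have $\mathcal F^{t+b}(v^t+b)=v^t+\gamma b\le v^t+b$. Iterating $\mathcal F^{t+b}$ from $v^t+b$ gives a decreasing sequence, so $v^{t+b}\le v^t+\gamma b$. The vectors $v^t-\gamma t$ are therefore nonincreasing in $t$. Those with supremum norm at most $R$ form a chain $\mathcal C_s$ that is independent of the samples from $s$.

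Now put $y=\widehat v+\frac12\widehat G\widehat v$ and $t=(\Pi y)(s)=\widehat v(s)/\gamma$. Replacing $y(s)$ by $(\Pi y)(s)$ changes neither $\min y$ nor $\Pi y$. Hence $\mathcal F^t\widehat v=\widehat v$, and

$$
D_s\widehat v=v^t-\gamma t\in\mathcal C_s.
$$

**Step 3: Proof of part (a).** Apply Lemma 5 to $\mathcal C_s$ at every pair $(s,a)$. With probability at least $1-SAe^{-\iota}$, every state satisfies

$$
r(s,\widehat\pi(s))+L_{s,\widehat\pi(s)}(D_s\widehat v)\ge(\widehat G\widehat v)(s)-2\eta\ge\widehat g.
$$

Lemma 1(i) gives $\rho^{\widehat\pi,\sigma}\ge\widehat g$.

**Step 4: Proof of part (b).** Put $\lambda=\max_{s,a}\lambda_{s,a}$. Conditions (4) and (5) imply

$$
60\lambda B\le\eta,\qquad60\lambda K\le1,\qquad60\lambda_{s,a}\sigma_{s,a}K^2\le\eta.
$$

In particular, $R\ge3K$, so the deterministic vector $\widetilde h$ of Lemma 6 belongs to $\mathcal V$. At each state, apply Lemma 5 to the single vector $D_s\widetilde h$ and the action supplied by Lemma 6. With probability at least $1-Se^{-\iota}$,

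$$
\widehat G\widetilde h\ge g':=g-3\eta.
$$

Shift $\widetilde h$ by a scalar so that $\max\widetilde h=Rg'/\eta$. This does not change $\widehat G\widetilde h$. Since $(1-\gamma)/\gamma=\eta/(2R)$, we have $(1-\gamma)\widetilde h\le\gamma g'/2$. Therefore

$$
\mathcal F\widetilde h\ge\gamma(\widetilde h+g'/2)\ge\widetilde h.
$$

Monotone iteration gives $\widehat v\ge\widetilde h\ge Rg'/\eta-R$. Finally, $\widehat v\le\gamma(\widehat v+\frac12\widehat G\widehat v)$ implies

$$
\widehat G\widehat v\ge\frac\eta R\,\widehat v\ge g'-\eta.
$$

Thus $\widehat g\ge g-6\eta$. ∎

### C.4 Proof of Theorem 2

We give a sufficient condition for each run to certify the target gain, and then show that one of the two conditions holds.

**Step 1: The run at $\eta_2$.** Suppose that

$$
\varepsilon>\sigma H_0\qquad\text{and}\qquad N\ge\frac{144C_1\iota H_0}{(\varepsilon-\sigma H_0)^2}.\tag{13}
$$

Let $\eta'=\sqrt{4C_1\iota H_0/N}$. At $\eta'$, the left side of (6) equals $6\eta'+\sigma H_0\le\varepsilon$. Hence $\eta_2\ge\eta'$, which gives

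$$
N\ge4C_1\iota H_0/\eta_2^2\qquad\text{and}\qquad6\eta_2+\sigma H_0\le\varepsilon.
$$

Use the subsolution $(\rho_0-\sigma H_0,h_0)$ and the anchor $(1,0)$, with $K=H_0$ and $\bar K=0$. Since $\sigma H_0\le1$ and $\eta_2\le1$, we have $B+\eta_2K+\sigma K^2\le4H_0$. So (5) holds. With probability at least $1-Se^{-\iota}$, the certificate is at least

$$
\rho_0-\sigma H_0-6\eta_2\ge\rho_0-\varepsilon\ge\rho^{\star,\sigma}-\varepsilon.
$$

**Step 2: The run at $\eta_1$.** Suppose that $H_\sigma<\infty$ and that, with $J$ as in Section 4.4,

$$
N_{s,a}\ge72C_1\iota\,\frac{J+\varepsilon H_\sigma+\sigma_{s,a}H_\sigma^2}{\varepsilon^2}\quad\text{for all }(s,a).\tag{14}
$$

Use the subsolution $(\rho_\sigma,h_\sigma)$ with $K=H_\sigma$. If $J=H_\sigma$, the anchor $(1,0)$ gives $B\le J$. Otherwise $H_0<H_\sigma$, and we use the anchor $(\rho_0,h_0)$ with $\bar K=H_0$. Then (3) gives $B\le H_0+2\sigma H_0H_\sigma\le2J$. In both cases (5) holds. The certificate is thus at least $\rho^{\star,\sigma}-\varepsilon$ with probability at least $1-Se^{-\iota}$.

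**Step 3: Combining the runs.** Note that $\iota\le3\log(SA/\delta)$, and take $C$ sufficiently large. If the first term attains the minimum in (1), then (13) holds.

Otherwise, $N$ exceeds a large multiple of $\iota(H+\sigma H_\sigma^2)/\varepsilon^2$. We always have $J\le H+\sigma H_\sigma^2$, and there are three cases.

- If $H_\sigma\le H_0$, then $\varepsilon H_\sigma\le H$, so (14) holds.
- If $H_0<H_\sigma$ and $\varepsilon\le2\sigma H_0$, then $\varepsilon H_\sigma\le2\sigma H_\sigma^2$, so (14) holds.
- If $H_0<H_\sigma$ and $\varepsilon>2\sigma H_0$, then $H_0/(\varepsilon-\sigma H_0)^2\le4H/\varepsilon^2$, so (13) holds.

With probability at least $1-(2SA+S)e^{-\iota}\ge1-\delta$, both certificates are valid and one of them is at least $\rho^{\star,\sigma}-\varepsilon$. The policy with the larger certificate is then $\varepsilon$-optimal. ∎

## Appendix D. Proof of Theorem 3

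**Upper bound.** Since $\varepsilon\le\min\{1,\sigma H_0\}$, we have $\varepsilon H_\sigma\le J$. The smallest integers satisfying (14) therefore sum to at most $C\Phi\log(SA/\delta)$. Run Algorithm 1 with this allocation and $\eta=\varepsilon/6$. The claim follows from Proposition 1(a) and Step 2 of Appendix C.4.

**Instances for the lower bound.** Let $m=S-2$, with states $z,x_0,\dots,x_m$ and labels $\phi_1,\dots,\phi_m$. Let $\nu$ put mass $1/2$ on $x_0$ and $1/(2m)$ on each other $x_j$. We use two parameter choices:

$$
(\beta,K,\tau_0,\tau)=\big(\tfrac18,H,0,0\big)\qquad\text{or}\qquad\big(\tfrac18\min\{1,\sigma H_0\},H_\sigma,\sigma,\tfrac12\bar\sigma\big).
$$

Put $b=\beta/K\le1/8$ and $d=80\varepsilon/K\le b$. The reward is $\beta$ at $z$ and zero elsewhere. The radius is $\tau_0$ at $(x_0,1)$, $\tau$ at all pairs $(x_j,a)$ with $j\ge1$, and zero elsewhere. The radii sum to at most $\sigma+SA\bar\sigma/2\le SA\bar\sigma$.

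Each nominal row moves to $z$ with probability $u_{s,a}$, and otherwise draws the next state from $\nu$. We set

$$
u_{z,a}=1-b,\qquad u_{x_0,a}=\sigma_{x_0,a}+b+d,\qquad u_{x_j,a}=\tau+b+d\,\mathbf 1\{a=\phi_j\}\quad(j\ge1).
$$

Every admissible row gives $z$ positive mass, so the model is unichain.

**Span constraints.** The vector equal to $\beta/(2b+d)$ at $z$ and zero elsewhere solves the robust equation, with gain $\beta(b+d)/(2b+d)$. Its span is at most $K\le H_\sigma$.

For the nominal equation, put $u_s=\max_au_{s,a}$ and $\bar u=\sum_s\nu(s)u_s=(\tau_0+\tau)/2+b+d$. Let $M=\beta/(\bar u+b)$. Define $h_0(z)=M$ and $h_0(s)=(u_s-\bar u)M$ for $s\ne z$. Since $\nu h_0=0$, this vector solves the nominal equation with gain $\bar uM$. Its span is at most $2M\le4\beta/(\tau_0+4b)\le H_0$ for both parameter choices.

**Policy loss.** Let $\bar w=m^{-1}\sum_{j\ge1}\pi(\phi_j\mid x_j)$. Let the adversary lower each $u_{s,a}$ by its radius. The gain is then $\beta\bar b/(\bar b+b)$, where $\bar b=b+d(1+\bar w)/2$. Consequently,

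$$
\rho^{\star,\sigma}-\rho^{\pi,\sigma}\ge\frac{\beta b\,(b+d-\bar b)}{(2b+d)(\bar b+b)}\ge\frac{80\varepsilon(1-\bar w)}{18}.
$$

This exceeds $\varepsilon$ whenever $\bar w\le3/4$.

**Adaptive testing.** We use the change of measure of Auer et al. (2002). At $x_j$, the KL divergence of an ordinary row from the labeled row is at most

$$
\omega=\frac{4d^2}{\tau+b}\le\frac{C\varepsilon^2}{\tau K^2+\beta K}.
$$

Draw the labels independently and uniformly, and suppose that the learner makes at most $n$ queries. Let $T_j$ count its queries at $x_j$. Put $t=40n/m$ and $F_j=\widehat\pi(\phi_j\mid x_j)\mathbf 1\{T_j\le t\}$. At most $m/40$ indices have $T_j>t$, so $\bar w\le m^{-1}\sum_jF_j+1/40$.

Fix $j$ and the other labels. Stop the learner just before its number of queries at $x_j$ would exceed $t$. Let $\mathbb P_a$ be the law of this stopped run when $\phi_j=a$. Let $\mathbb P_0$ be its law when all rows at $x_j$ are ordinary. The chain rule gives $\sum_a\mathrm{KL}(\mathbb P_0\Vert\mathbb P_a)\le\omega t$. By the inequalities of Pinsker and Jensen,

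$$
\mathbb EF_j\le\frac1A+\sqrt{\frac{\omega t}{2A}}.
$$

If $n\le c\,mA/\omega$, then $\mathbb E\bar w\le0.55$. Markov's inequality then gives $\mathbb P(\bar w\le3/4)>1/4$.

It remains to choose the parameters. Since $J\le H+\min\{1,\sigma H_0\}H_\sigma$, the two values of $\tau K^2+\beta K$ sum to at least $(J+\bar\sigma H_\sigma^2)/8$. For one of the two choices, therefore, $mA/\omega\ge c\Phi$. ∎
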